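# Solvability of the Hummel-Seebeck Method at b-Regular Solutions of Complementarity Problems: Exact Criterion and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider variational inclusions $0\in\Phi(z)+F(z)$ in which $F$ is the normal cone map of the nonnegative orthant. At a semistable solution, the convergence theory of the Hummel-Seebeck method assumes that the subproblems are solvable. For b-regular solutions, we determine exactly which linearizations guarantee this for every smooth $\Phi$. The criterion is a recursive form of the Q-matrix property. It also characterizes the b-regular solutions that survive all small $C^1$ perturbations. We then attach to each Boolean circuit a matrix that meets the criterion if and only if the function computed by the circuit is evasive. We deduce that the criterion is PSPACE-complete to decide, even for bounded integer matrices whose principal minors are all $\pm1$.

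**Keywords:** Generalized equations, semistability, hemistability, Q-matrices, evasiveness, PSPACE-completeness.

## 1 Introduction

This paper is about the existence of iterates near a solution of the variational inclusion

$$0\in\Phi(z)+F(z),\tag{1}$$

where $\Phi:\mathbb R^n\to\mathbb R^n$ is smooth and $F$ is the normal cone map of $\mathbb R^n_+$. With this choice of $F$, (1) is the complementarity problem

$$z\ge0,\qquad \Phi(z)\ge0,\qquad\langle z,\Phi(z)\rangle=0,$$

which we denote by $\mathrm{CP}(\Phi)$, or by $\mathrm{LCP}(q,M)$ when $\Phi(z)=Mz+q$. Such problems express optimality and equilibrium conditions in many fields [1,2].

Newton-type methods replace $\Phi$ by a model built at the current point $u$. The Hummel-Seebeck (HS) method [3,4] takes as its next iterate a solution of $\mathrm{CP}(G_u)$, where

$$G_u(z)=\Phi(u)+\tfrac12\big(\Phi'(u)+\Phi'(z)\big)(z-u).\tag{2}$$

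Its first analyses used a pseudo-Lipschitz property. For complementarity problems, that property is equivalent to Robinson's strong regularity [5,6]; see [7] for recent work on this equivalence.

Bonnans [8] introduced the weaker notion of semistability. It gives the rate of convergence of Newton's method but not the existence of the iterates, which is a separate assumption called hemistability [8,9]. Burnet, Jean-Alexis and Piétrus [10] observed that hemistability is tied to Newton's model. They proved cubic convergence of the HS method under a solvability assumption of its own, called $(H1)$. The question we address is when this assumption holds.

For affine perturbations, such as Newton's model, local solvability reduces to the membership of a reduced matrix in the interior of the set of Q-matrices [1,11]. For nonlinear perturbations, such as (2), the standard sufficient condition is a nonzero topological index [12,13]. The examples of Kelly and Watson [14] and Morris [15] show that the set of Q-matrices is not open and that it contains matrices of index zero. Solvability near a fixed point is also studied under the name of semiregularity [16,17]. To our knowledge, no necessary and sufficient condition has been given for smooth nonlinear perturbations. As for complexity, the matrix conditions behind strong regularity and semistability are coNP-complete [18,19].

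We work at b-regular solutions, where the relevant principal minors of $\Phi'$ are nonzero, and prove three results.

- Theorem 1 gives a finite recursive condition on the linearization, which we call *persistence*. It is necessary and sufficient for $(H1)$ to hold for every smooth $\Phi$ with that linearization. It is also equivalent to the survival of the solution under small $C^1$ perturbations.
- Theorem 2 turns a Boolean circuit into a matrix that is persistent exactly when the function of the circuit is evasive, that is, when every decision tree must read all the variables on some input.
- Theorem 3 shows that persistence is PSPACE-complete.

Evasiveness is a classical notion [20]. Loff and Milovanov [21] proved that computing the decision tree depth of a circuit is PSPACE-hard. We need the case of full depth and give a direct proof. Writing maxima as complementarity conditions is a standard device [22].

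Section 2 contains the definitions. Section 3 establishes the criterion, and Section 4 determines its complexity and ends with examples.

Norms are Euclidean, and $B(x,r)$ is a closed ball. We write $x_S$ and $A_{ST}$ for subvectors and submatrices. The norm $\|g\|_{C^r}$ is the supremum over the whole space of the norms of the derivatives of $g$ of orders $0,\dots,r$.

## 2 Definitions and Background Material

**Definition 1** *A solution $\bar z$ of (1) is* semistable *if there is $\kappa$ such that $\|z-\bar z\|\le\kappa\|\delta\|$ whenever $z$ is close to $\bar z$ and $\delta\in\Phi(z)+F(z)$. It satisfies $(H1)$ if, for every $u$ close to $\bar z$, the problem $\mathrm{CP}(G_u)$ has a solution which tends to $\bar z$ as $u\to\bar z$. It is* hemistable *if the same holds for the model $\Phi(u)+\Phi'(u)(z-u)$.*

Given a solution $\bar z$, put $\bar w=\Phi(\bar z)$, $A=\Phi'(\bar z)$ and $L(z)=\bar w+A(z-\bar z)$. Let

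$$\alpha=\{i:\bar z_i>0\},\qquad\beta=\{i:\bar z_i=\bar w_i=0\},\qquad\gamma=\{i:\bar w_i>0\}.$$

The indices in $\beta$ are called *degenerate*.

**Definition 2** *The solution $\bar z$ is* b-regular [23] *if $A_{SS}$ is nonsingular whenever $\alpha\subset S\subset\alpha\cup\beta$. Its* reduced matrix *is*

$$A_{\beta\beta}-A_{\beta\alpha}A_{\alpha\alpha}^{-1}A_{\alpha\beta}.$$

A matrix is *nondegenerate* if all its principal minors are nonzero. By Schur's formula, the reduced matrix of a b-regular solution is nondegenerate.

If $M$ is nondegenerate, a solution of $\mathrm{LCP}(q,M)$ with support $S$ is given by $x_S=-M_{SS}^{-1}q_S$. Hence there are finitely many solutions, all b-regular, and they satisfy

$$\|x\|\le c\|q\|,\qquad c=\max_S\|M_{SS}^{-1}\|.\tag{3}$$

If $q\ne0$, every solution has a nondegenerate index, so its reduced matrix has smaller size than $M$.

Recall that $M$ is a *Q-matrix* if $\mathrm{LCP}(q,M)$ is solvable for every $q$. We strengthen this property by induction on the size.

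**Definition 3** *The empty matrix is* persistent. *A nonempty nondegenerate matrix $M$ is* persistent *if, for every $q\ne0$, $\mathrm{LCP}(q,M)$ has a solution whose reduced matrix is persistent.*

This describes a game. One player chooses $q$, the other chooses a solution, and play continues with the reduced matrix.

**Definition 4** *A Boolean function of $m\ge1$ variables is* evasive *if every decision tree computing it has depth $m$.*

For $m=1$, evasive means nonconstant. For $m\ge2$, a function is evasive if and only if each variable can be given a value for which the restricted function is evasive.

We shall use the theorem of Stockmeyer and Meyer [24] that deciding the truth of

$$\forall x_1\,\exists y_1\cdots\forall x_k\,\exists y_k\ \ \varphi(x,y),\tag{4}$$

where $\varphi$ is a Boolean formula, is PSPACE-complete.

## 3 Solvability Analysis for the HS Method

We first show that persistence protects a solution against perturbations with a small Lipschitz constant.

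**Proposition 1** *Let $\bar z$ be a b-regular solution of $\mathrm{CP}(L)$, with reduced matrix $M$. There are $\varepsilon,\kappa>0$ and a ball $U$ centered at $\bar z$ such that the following hold for every $\varepsilon$-Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ with $\|g(\bar z)\|\le\varepsilon$.*

(a) *Every solution $z\in U$ of $\mathrm{CP}(L+g)$ satisfies $\|z-\bar z\|\le\kappa\|g(\bar z)\|$.*

(b) *If $M$ is persistent, such a solution exists.*

**Proof:** For $U$ and $\varepsilon$ small, we have $z_\alpha>0$ and $(L+g)_\gamma(z)>0$ on $U$. The support $S$ of a solution $z\in U$ therefore satisfies $\alpha\subset S\subset\alpha\cup\beta$, and

$$A_{SS}(z-\bar z)_S=-g_S(z).$$

Since $\|g(z)\|\le\|g(\bar z)\|+\varepsilon\|z-\bar z\|$, assertion (a) follows.

We prove (b) by induction on $|\beta|$. The first step is the following claim, which is trivial when $\beta=\emptyset$:

$(*)$ There is $\varepsilon'>0$ such that $\mathrm{CP}(M+h)$ is solvable for every $\varepsilon'$-Lipschitz map $h:\mathbb R^\beta\to\mathbb R^\beta$.

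For each unit vector $q$, choose a solution $x^q$ of $\mathrm{LCP}(q,M)$ with a persistent reduced matrix. By induction, the proposition holds at $x^q$ with some constant $\varepsilon_q$. Cover the unit sphere by finitely many balls $B(q,\varepsilon_q/2)$. Choose $\varepsilon'$ so that $\varepsilon'(1+\|x^q\|)\le\varepsilon_q/2$ for each of their centers.

If $h(0)=0$, then $x=0$ is a solution. Otherwise, replace $h$ by $h(s\,\cdot)/s$ with $s=\|h(0)\|$. This preserves solvability and the Lipschitz constant, and makes $h(0)$ a unit vector. For one of the centers $q$, the map $h-q$ is $\varepsilon_q$-Lipschitz and has norm at most $\varepsilon_q$ at $x^q$. This proves $(*)$. By (3), the solutions satisfy $\|x\|\le2c\|h(0)\|$ when $\varepsilon'\le1/(2c)$.

We return to $L+g$. For $x\in\mathbb R^\beta$, define $z=z(x)$ by $z_\beta=x$, $z_\gamma=0$ and

$$A_{\alpha\alpha}(z_\alpha-\bar z_\alpha)+A_{\alpha\beta}x+g_\alpha(z)=0.$$

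For small $\varepsilon$, the contraction principle gives a unique $z(x)$. It is Lipschitz in $x$ with a constant independent of $g$, and $\|z(0)-\bar z\|=O(\|g(\bar z)\|)$. Moreover,

$$(L+g)_\beta(z(x))=Mx+h(x),\qquad h(x)=\big(g_\beta-A_{\beta\alpha}A_{\alpha\alpha}^{-1}g_\alpha\big)(z(x)).$$

The map $h$ is $O(\varepsilon)$-Lipschitz, and $\|h(0)\|=O(\|g(\bar z)\|)$. For small $\varepsilon$, claim $(*)$ gives a solution $x$ with $z(x)\in U$. The strict inequalities for $\alpha$ and $\gamma$ hold on $U$, so $z(x)$ solves $\mathrm{CP}(L+g)$. $\square$

Conversely, a winning strategy for the player who chooses $q$ can be assembled into one smooth perturbation.

**Proposition 2** *Let $M$ be nondegenerate and not persistent. For every integer $r\ge1$ and every $\eta>0$, there is a $C^\infty$ map $g$, constant near $0$, such that $\|g\|_{C^r}\le\eta$ and $\mathrm{CP}(M+g)$ has no solution.*

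**Proof:** We use induction on the size of $M$. Choose $q\ne0$ such that none of the solutions $x^j$ of $\mathrm{LCP}(q,M)$ has a persistent reduced matrix. There are finitely many $x^j$, possibly none. Let $M^j$ be the reduced matrix of $x^j$, let $\alpha_j,\beta_j,\gamma_j$ be its index sets, and let $\iota_j$ be the inclusion of the coordinates $\beta_j$.

Choose smooth bump functions $\chi_j$ with disjoint compact supports and with $\chi_j=1$ near $x^j$. When $x^j\ne0$, keep $0$ outside the support of $\chi_j$. Let $g^j$ be given by the induction hypothesis for $M^j$, and put

$$h(x)=\sum_j\chi_j(x)\,\iota_j\,g^j(x_{\beta_j}).$$

The map $h$ is constant near $0$, and $\|h\|_{C^r}$ can be made arbitrarily small.

If the $g^j$ are small enough, $\mathrm{CP}(M+q+h)$ has no solution. Indeed, as they tend to zero, any solutions remain bounded by (3) and can accumulate only at the points $x^j$. A solution $x$ close to $x^j$ has $x_{\gamma_j}=0$ and satisfies the unperturbed equations in the rows $\alpha_j$. Eliminating $x_{\alpha_j}$ shows that $x_{\beta_j}$ solves $\mathrm{CP}(M^j+g^j)$, which is impossible.

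Finally, put $g(x)=s\big(q+h(x/s)\big)$. Then $\mathrm{CP}(M+g)$ has no solution. Choosing first $s>0$ and then $h$ small enough gives $\|g\|_{C^r}\le\eta$. $\square$

We can now state the criterion.

**Theorem 1** *Let $\bar z$ be a b-regular solution of $\mathrm{CP}(L)$, where $L$ is affine, and let $M$ be its reduced matrix. Let $\mathcal C$ be the set of $C^\infty$ maps $\Phi$ whose linearization at $\bar z$ is $L$. The following are equivalent.*

(i) *$M$ is persistent.*

(ii) *For every neighborhood $V$ of $\bar z$, $\mathrm{CP}(L+g)$ has a solution in $V$ whenever $\|g\|_{C^1}$ is small enough.*

(iii) *For every $\Phi\in\mathcal C$, the inclusion $\delta\in\Phi(z)+F(z)$ has, for all small $\delta$, a solution tending to $\bar z$ as $\delta\to0$.*

(iv) *For every $\Phi\in\mathcal C$, assumption $(H1)$ holds at $\bar z$.*

*Suppose that they hold, and let $\Phi$ have linearization $L$ at $\bar z$ and a locally Lipschitz second derivative. Then there are a ball $U'$ about $\bar z$ and a constant $C$ with the following property. From every $z_0$ close to $\bar z$, HS iterates exist in $U'$, and every such sequence converges to $\bar z$ with $\|z_{k+1}-\bar z\|\le C\|z_k-\bar z\|^3$.*

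**Proof:** Assume (i). Then (ii) is immediate from Proposition 1.

For (iii), take $g=\Phi-L-\delta$. It is $\varepsilon$-Lipschitz on a small ball $U'\subset U$ about $\bar z$. We extend it to $\mathbb R^n$ by composing with the projection onto $U'$. Proposition 1 gives a solution within $\kappa\|\delta\|$ of $\bar z$, and part (a) also shows that $\bar z$ is semistable.

For (iv), take $g=G_u-L$. When $\Phi$ is $C^2$, we have $G_u'(z)\to A$ and $G_u(\bar z)\to\bar w$ as $u,z\to\bar z$, so the same argument applies. If $\Phi''$ is Lipschitz, the error estimate for the trapezoidal rule gives

$$\|g(\bar z)\|=\|G_u(\bar z)-\Phi(\bar z)\|=O(\|u-\bar z\|^3).$$

Proposition 1 then yields the last assertion of the theorem.

Now assume that $M$ is not persistent. Let $\iota$ be the inclusion of the coordinates $\beta$. There is a neighborhood $V$ of $\bar z$ such that, for any map $h$,

$$z\in V\text{ solves }\mathrm{CP}\big(L+\iota h(z_\beta)\big)\ \Longrightarrow\ z_\beta\text{ solves }\mathrm{CP}(M+h).\tag{5}$$

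This is the elimination used in Proposition 2. Hence (ii) fails, by that proposition.

To refute (iii) and (iv), we construct maps

$$\Phi(z)=L(z)+\iota\psi(z_\beta),\qquad\psi=\sum_{k\ge1}\psi_k.$$

Each $\psi_k$ will be smooth, will vanish near $0$, and will satisfy $\|\psi_k\|_{C^k}\le2^{-k}\theta$, where $\theta=1/(10c)$. Then $\psi$ is $C^\infty$ and $\theta$-Lipschitz, with $\psi(0)=0$ and $\psi'(0)=0$. Thus $\Phi\in\mathcal C$.

At step $k$, choose $\rho_k\in(0,1/k]$ so that $\psi_1,\dots,\psi_{k-1}$ vanish on $B(0,2\rho_k)$. Then take $g_k$ from Proposition 2, with $\|g_k\|_{C^k}$ as small as needed. The continuous function $\|\min(x,Mx+g_k(x))\|$ has no zero, so it has a positive minimum $\mu_k$ on $B(0,\rho_k)$. We require the later terms to satisfy

$$\sum_{l>k}\|\psi_l\|_{C^1}<\mu_k/4.\tag{6}$$

*Failure of (iii).* Take $\psi_k=g_k-g_k(0)$, with $\|g_k(0)\|\le\theta\rho_k$. By (3), a solution $x$ of $\mathrm{CP}(M+\psi+g_k(0))$ satisfies $\|x\|\le(\|x\|+\rho_k)/10$, so it lies in $B(0,\rho_k)$. On this ball, $\psi+g_k(0)$ differs from $g_k$ by less than $\mu_k$. There is therefore no solution. By (5), assertion (iii) fails along $\delta_k=-\iota g_k(0)\to0$.

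*Failure of (iv).* At the starting point $\bar z+\iota u$, the HS model is $L(z)+\iota T_u\psi(z_\beta)$, where

$$T_u\psi(x)=\psi(u)+\tfrac12\big(\psi'(u)+\psi'(x)\big)(x-u).$$

At step $k$, fix $u=u_k$ of norm $\rho_k$, and put $\tilde g=g_k-g_k(0)$. On $B(0,\rho_k/2)$, define

$$p(x)=2\int_{1/\lambda(x)}^1\tilde g\big(u+s(x-u)\big)\frac{ds}{s},\qquad\lambda(x)=\frac{\langle u-x,u\rangle}{\|u\|^2}.$$

A change of variable gives, for $\tau$ near $1$,

$$p\big(u+\tau(x-u)\big)=2\int_{1/\lambda(x)}^\tau\tilde g\big(u+s(x-u)\big)\frac{ds}{s}.$$

Hence $p'(x)(x-u)=2\tilde g(x)$. Also, $p$ vanishes near $0$, because $\tilde g$ does.

Using two fixed bump functions with disjoint supports, let $\psi_k$ equal $p$ on $B(0,\rho_k/3)$ and equal the constant $g_k(0)$ near $u$. For fixed $u$, the map $g_k\mapsto\psi_k$ is linear and bounded in the $C^k$ norm, so $\psi_k$ can be made as small as required. By construction,

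$$T_u\psi_k=g_k\quad\text{on }B(0,\rho_k/3).$$

We have $\|T_u\psi(x)\|\le\theta(2\rho_k+\|x\|)$. By (3), any solution of $\mathrm{CP}(M+T_u\psi)$ lies in $B(0,2\rho_k/9)$. On this ball the earlier terms $\psi_l$ contribute nothing to $T_u\psi$, and by (6) the later terms contribute less than $\mu_k$. There is therefore no solution. By (5), assumption $(H1)$ fails along the starting points $\bar z+\iota u_k\to\bar z$. $\square$

Theorem 1 concerns all maps with a given linearization. For a single map, the odd order of the HS error gives the following necessary condition.

**Proposition 3** *Let $\Phi$ be $C^3$, with $\Phi(0)=0$ and $M=\Phi'(0)$ nondegenerate. Suppose that $\Phi'''(0)[u,u,u]\ne0$ for every $u\ne0$. If $(H1)$ holds at $0$, then $M$ is a Q-matrix.*

**Proof:** Put $q(u)=-\frac1{12}\Phi'''(0)[u,u,u]$. Taylor's formula gives $G_{su}(0)=s^3q(u)+o(s^3)$ as $s\downarrow0$. By $(H1)$ and Proposition 1(a), $\mathrm{CP}(G_{su})$ has a solution $z_s=O(s^3)$. Any cluster point of $z_s/s^3$ solves $\mathrm{LCP}(q(u),M)$. The map $q$ is odd, homogeneous and nonzero on the unit sphere. It is therefore onto, by Borsuk's theorem. $\square$

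Hemistability has no such consequence. For $\Phi(z)=-z-z^2+z^3$, the point $0$ solves every nearby Newton subproblem, since $\Phi(u)-\Phi'(u)u=u^2-2u^3\ge0$ for small $u$. But $M=-1$ is not a Q-matrix, so $(H1)$ fails.

## 4 Complexity Analysis for the HS Method

We proceed in two steps. We first relate persistence to evasiveness, and then encode (4) in the evasiveness of a formula.

A *network* has a finite set $I$ of inputs and a finite ordered set $K$ of gates. Its unknowns are $t\in\mathbb R$ and pairs $z_j,w_j\ge0$ with $z_jw_j=0$, for $j\in J=I\cup K$. Its equations are

$$\begin{aligned}w_i&=q_i+t-z_i&&(i\in I),\\ w_g&=q_g+z_g+\ell_g(t,z)&&(g\in K),\\ 0&=q_0+\ell_0(t,z).\end{aligned}\tag{7}$$

The forms $\ell_g$ and $\ell_0$ are linear, and $\ell_g$ involves only $t$, the inputs and the gates preceding $g$. We call $(q_0,q_J)$ the data.

For $S\subset J$, take zero data and impose $w_S=0$ and $z_{J\setminus S}=0$. The first two lines of (7) are triangular and determine $z$ as a linear function of $t$. Thus $\ell_0=\lambda_St$ for some number $\lambda_S$. The network is *regular* if every $\lambda_S$ is nonzero.

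In a regular network, the last equation can be solved for $t$. This turns (7) into an LCP whose constant vector ranges over all of $\mathbb R^J$ as the data vary. We call its matrix $M$ the *matrix of the network*. Schur's formula gives

$$\det M_{SS}=(-1)^{|S\cap I|}\,\lambda_S/\lambda_\emptyset,\tag{8}$$

so $M$ is nondegenerate.

The solutions of (7) are easily described. The input conditions say that $t\ge t_0:=\max_{i\in I}(-q_i)$ and that

$$z_i=\tfrac12(1+\sigma_i)(q_i+t)\quad\text{for some }\sigma\in\{-1,1\}^I.$$

If $I=\emptyset$, we take $t_0=-\infty$. The gates are then determined in order by $z_g=\max(0,-q_g-\ell_g)$.

Let $\Omega_\sigma(t)$ be the resulting value of $q_0+\ell_0$. We call this function of $t$ the *branch* $\sigma$. It is continuous and piecewise affine, with slopes among the $\lambda_S$. The solutions of (7) correspond to the zeros of the branches. Changing the data changes a branch by a bounded amount. Hence the sign $f(\sigma)$ of $\Omega_\sigma$ at $+\infty$ does not depend on the data. We call $f$ the *Boolean function of the network*.

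We also need to describe reduced matrices. Consider a solution $(t^*,z^*)$ with index sets $\alpha,\beta,\gamma$. In (7) with zero data, impose $w_\alpha=0$ and $z_\gamma=0$, and eliminate $z_\alpha$. The result is again a regular network, indexed by $\beta$, which we call the *reduced network*. It has three properties.

- Its matrix is the reduced matrix of the solution, since $t$ and $z_\alpha$ may be eliminated in either order.
- Its inputs are $T=\{i\in I:q_i+t^*=0\}$. In particular, it has no input if $t^*>t_0$.
- For zero data and small admissible $s$, its branches are the functions $\Omega_\sigma(t^*+s)$, where $\sigma$ runs over the branches through $(t^*,z^*)$. This holds because nondegenerate pairs keep their status near the solution.

**Proposition 4** *The matrix of a regular network is persistent in each of the following cases.*

(a) *$I=\emptyset$, and the only branch has opposite signs at $-\infty$ and $+\infty$.*

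(b) *$I\ne\emptyset$, and $f$ is evasive.*

**Proof:** We use induction on $|J|$, the case $J=\emptyset$ being trivial. Take data for which the constant vector of the LCP is nonzero. Every reduced network then has fewer pairs.

Suppose first that some branch takes both signs on $(t_0,\infty)$. This always happens in case (a). Since the slopes are nonzero, the zeros are isolated, and the branch changes sign at one of them, say $t^*>t_0$. The reduced network at this solution satisfies (a), so its matrix is persistent by induction.

Otherwise we are in case (b), and

$$f(\sigma)\,\Omega_\sigma(t)\ge0\qquad\text{for all }\sigma\text{ and all }t\ge t_0.\tag{9}$$

Let $T=\{i\in I:q_i+t_0=0\}$, which is nonempty. Since $f$ is evasive, we can assign the variables outside $T$, one at a time, so that the restriction $f_T$ of $f$ to the variables in $T$ is evasive.

The branches extending this assignment all start at the same point, because $z_i=0$ at $t=t_0$ for $i\in T$. As $f_T$ takes both signs, (9) forces their common value at $t_0$ to be zero. This point is therefore a solution.

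By (9) and regularity, the initial slope of each of these branches has the sign given by $f_T$. Thus the reduced network has inputs $T$ and Boolean function $f_T$. It satisfies (b), and its matrix is persistent by induction. $\square$

We call a network a *circuit* if it is generated by a finite list of linear forms, each of one of the following kinds:

- $t$, or $2z_i-t$ with $i\in I$;
- $a$ or $-a$, where $a$ is an earlier form;
- $a+z_g$, where $a$ and $b$ are earlier forms and $g$ is a new gate with $\ell_g=a-b$.

The form $\ell_0$ is the last one in the list.

For zero data, on the branch $\sigma$, we have $2z_i-t=\sigma_it$ and $a+z_g=\max(a,b)$. Reading $+1$ as true, the maximum acts as OR and the change of sign acts as NOT. Hence every Boolean circuit yields, in polynomial time, a network of this kind with the same Boolean function.

**Theorem 2** *The matrix of a circuit with at least one input has integer entries of absolute value at most $8$, and all its principal minors are $\pm1$. It is persistent if and only if the Boolean function of the circuit is evasive.*

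**Proof:** Impose $w_S=0$ and $z_{J\setminus S}=0$ with zero data. The form $a+z_g$ then equals $b$ if $g\in S$, and $a$ otherwise. Thus every form equals $\pm t$, so $\lambda_S=\pm1$. The assertion on the minors follows from (8).

By induction along the list, every form has integer coefficients: $\pm1$ on $t$, at most $2$ in absolute value on each input, and at most $1$ on each gate. Eliminating $t$ gives the bound on the entries.

If $f$ is evasive, Proposition 4 applies. We prove the converse by induction on $|I|$. Suppose that $f$ is not evasive.

If $f$ is constant, with value $e\in\{-1,1\}$, take $q_0=e$ and $q_J=0$. Every branch equals $e(1+t)$ on $t\ge0$. There is no solution, so the matrix is not persistent.

Otherwise $|I|\ge2$, and there is an input $i$ such that neither restriction $f|_{\sigma_i=\pm1}$ is evasive. Take $q_i=1$, and $q_j=0$ for the other inputs. Replace $2z_i-t$ by $2z_i-t-1$ throughout the list. The constant terms which then appear in $\ell_g$ and $\ell_0$ are taken as the data $q_g$ and $q_0$.

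With these data, $t_0=0$. On the branch $\sigma$, the forms of the first kind take the values

$$t,\qquad\sigma_jt\quad(j\ne i),\qquad\sigma_i(1+t).$$

For $t>0$ they are nonzero, and their signs pass through maxima and negations by the Boolean rules. Consequently,

$$\operatorname{sign}\Omega_\sigma(t)=f(\sigma)\qquad\text{for all }t>0.\tag{10}$$

Every solution therefore has $t=0$. It also has $z_i+w_i=1$, so the constant vector of the LCP is nonzero.

At such a solution, $\sigma_i$ has a definite value $e$. In the reduced network, the form $2z_i-t$ becomes $et$, and each nondegenerate gate becomes a copy of one of its two arguments. The reduced network is thus a circuit with inputs $I\setminus\{i\}$. By (10), its Boolean function is $f|_{\sigma_i=e}$, which is not evasive. By induction, its matrix is not persistent. This holds at every solution, so the original matrix is not persistent. $\square$

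We turn to the second step. In the evasiveness game, a questioner chooses variables and a respondent chooses their values. The questioner's only freedom is the order of the questions. We use that freedom to encode the universal quantifiers of (4).

**Proposition 5** *Deciding whether a Boolean formula defines an evasive function is PSPACE-hard.*

**Proof:** *A gadget of constant size.* We need an integer $r\ge4$ and a family of edges $e(m,h)$ of the cube $\{0,1\}^r$. Here $m\in\{0,\dots,r-1\}$ and $h\in\{0,1\}^2$. The edge $e(m,h)$ has direction $m$: its coordinate $m$ is free and all its other coordinates are fixed.

For $b\in\{0,1\}$, let $D(m,b)$ be the set of $j\ne m$ such that all four edges of direction $j$ have coordinate $m$ different from $b$. We require the following.

(E1) Any two edges of the family differ in at least two coordinates that are fixed in both.

(E2) For all $m$ and $b$, any two edges whose directions lie outside $D(m,b)$ differ in some coordinate belonging to $D(m,b)$.

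Choose all the fixed coordinates independently and uniformly at random. Condition (E1) fails with probability at most $(4r)^2\,r\,2^{-(r-2)}$.

For (E2), fix $m$, $b$ and two edges. Let $l$ be different from $m$ and from their two directions. The event that $l\in D(m,b)$ and the two edges differ at $l$ has probability $1/32$. These events are independent as $l$ varies. Hence (E2) fails with probability at most $2r(4r)^2(31/32)^{r-3}$.

Both bounds tend to zero as $r\to\infty$, so a suitable family exists. We fix one, independently of (4).

*The formula.* Use one variable $u_0$ and $k$ blocks $u^1,\dots,u^k$ of $r$ variables each. By (E1), a block lies on at most one edge. If $u^i\in e(m_i,h_i)$, write

$$x_i=m_i\bmod2,\qquad c_i=\lfloor m_i/2\rfloor\bmod2,\qquad h_i=(y_i,d_i).$$

Let $f$ be true exactly when $u_0=1$, every block lies on an edge, and

$$\varphi(x,y)\text{ is true,}\quad\text{or}\quad d_i=c_{i+1}\text{ for some }i<k.\tag{11}$$

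This function has a formula of polynomial size. We show that it is evasive if and only if (4) is true.

*Suppose that (4) is true.* The respondent answers $u_0=1$. When block $i$ is first questioned, at coordinate $m_i$, she chooses $h_i$ and an endpoint of $e(m_i,h_i)$. She answers all questions about that block according to this endpoint.

She chooses $h_i=(y_i,d_i)$ as follows. If all earlier blocks have already been questioned, $y_i$ follows a winning strategy for (4). If block $i+1$ has already been questioned, she takes $d_i=c_{i+1}$. Any bit not specified by these rules is arbitrary.

If the blocks are first questioned in their natural order, then $\varphi(x,y)$ is true. Otherwise some block $i+1$ is questioned before block $i$, and $d_i=c_{i+1}$. In either case, (11) holds at the point she has chosen.

When only one variable remains, this point is completely specified and $f$ is true there. Changing the remaining variable makes $f$ false. This is clear for $u_0$. If the variable belongs to block $i$, it is not the coordinate $m_i$, which was questioned first. Changing it takes the block off its edge and, by (E1), onto no other edge. Thus the last question is needed, and $f$ is evasive.

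*Suppose that (4) is false.* The questioner treats the blocks in order. In block $i$, he chooses $m_i\in\{0,1,2,3\}$ so that $x_i$ follows a winning strategy for the universal player and, if $i>1$, so that $c_i\ne d_{i-1}$. He asks coordinate $m_i$, receives an answer $b$, and then asks all the coordinates in $D(m_i,b)$.

The edges with direction in $D(m_i,b)$ are inconsistent with the first answer. By (E2), at most one other edge is consistent with the answers. There are three cases.

- No edge is consistent. Then $f$ is false, and $u_0$ need not be asked.
- The consistent edge has direction $j\ne m_i$. He asks all the other coordinates of the block. Whether the block lies on this edge is then independent of coordinate $j$, and it lies on no other edge. Hence coordinate $j$ need never be asked.
- The consistent edge has direction $m_i$. He asks the rest of the block. If the block is off the edge, $f$ is false and $u_0$ need not be asked. Otherwise he has learned $y_i$ and $d_i$, and he passes to the next block.

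If he passes through all the blocks, (11) is false, and again $u_0$ need not be asked. Thus $f$ is not evasive. $\square$

We obtain the main result of this section.

**Theorem 3** *Deciding whether a nondegenerate rational matrix $M$ is persistent is PSPACE-complete. The problem remains PSPACE-hard for integer matrices with entries of absolute value at most $8$ and all principal minors equal to $\pm1$. The same statements hold for each of the properties (ii), (iii) and (iv) of Theorem 1, with $\bar z=0$ and $L(z)=Mz$.*

**Proof:** Hardness follows from Proposition 5 and Theorem 2. The last assertion follows from Theorem 1. It remains to prove membership in PSPACE.

For each $S$, consider the solution of $w=Mz+q$ with $w_S=0$ and with $z$ supported in $S$. Its components are linear forms in $q$ whose coefficients have polynomial bit size. The signs of all these forms determine whether $q=0$ and the index sets of all solutions. They therefore determine the reduced matrices.

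A sign pattern is described by linear equations and strict inequalities. By homogeneity, each strict inequality may be replaced by one of the form $\ge1$. A nonempty polyhedron contains a rational point whose size is polynomial in the dimension and in the largest size of a single defining inequality [25, Chapter 10]. Hence, in Definition 3, it suffices to consider rational vectors $q$ of polynomial size.

By the quotient property of Schur complements, every matrix reached in the recursion has the form $M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$ for the original $M$. It therefore has polynomial size. The recursion has depth at most $n$, so a depth-first evaluation over all $q$ and $S$ uses polynomial space. $\square$

The circuits also show how the classical conditions compare with persistence.

The index of a nondegenerate matrix is the sum of $\operatorname{sign}\det M_{SS}$ over the supports $S$ of the solutions for a generic constant vector. For a circuit, take generic data near $q_0=-1$, $q_J=0$. There is one solution on each branch with $f(\sigma)=1$, and it has $\lambda_S=1$. By (8), the index equals

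$$\pm\sum_{f(\sigma)=1}\ \prod_{i\in I}\sigma_i.$$

Thus the index criterion of [12,13] becomes the parity criterion for evasiveness of [20]. For example, the function "not all equal" of three variables is evasive, although this sum vanishes. Its matrix has index zero and nevertheless guarantees $(H1)$.

If $f$ depends on all its variables, its matrix is a Q-matrix. Indeed, for any data, take an input $i$ with $q_i+t_0=0$ and two assignments that differ only at $i$ and have different values of $f$. Their branches start at the same point and tend to opposite infinities, so one of them vanishes. The function equal to $\sigma_2$ when $\sigma_1=1$, and to $\sigma_3$ otherwise, depends on all its variables but is not evasive. Its linearized problem is solvable for every right-hand side, yet $(H1)$ fails for some smooth map with this linearization.

Finally, we compare with Newton's method. If a nondegenerate $M$ lies in the interior of the set of Q-matrices, then $0$ is hemistable for every $C^1$ map with $\Phi(0)=0$ and $\Phi'(0)=M$. This follows from (3), applied to nearby matrices. Persistent matrices lie in this interior, by $(*)$. The interior is described by a sentence $\exists\varepsilon\,\forall(M',q)\,\exists z$ over the reals, of polynomial length. Therefore, unless every problem in PSPACE reduces in polynomial time to such sentences, some linearization guarantees hemistability for all maps without guaranteeing $(H1)$. We have not proved this last separation unconditionally. We also leave open the extension of Theorem 1 to semistable solutions that are not b-regular.
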